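# Sharp Local Guarantees for Learning One-hidden-layer ReLU Networks via Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the geometry of a ReLU teacher network governs the local behavior of gradient descent on the empirical square loss. Suppose the teacher has $K$ unit-norm neurons in $\mathbb R^d$, and its weight matrix has smallest singular value $\gamma$. With noiseless labels, $O(Kd/\gamma)$ samples give exact recovery from every initial point within distance $c\gamma$, at the linear rate $1-c\gamma^3/K$. With noise of level $\nu$, the squared error is $O(\nu^2K(d/\gamma+1/\gamma^3)/N)$ once the sample size $N$ exceeds $Kd\cdot\mathrm{poly}(1/\gamma,\nu)$. In the worst case over such teachers, the radius, rate and error are optimal up to constants, and the noiseless sample size is optimal up to a factor $\sqrt{\log K}$. The upper bounds allow Gaussian inputs plus an arbitrary independent sub-Gaussian component. For Gaussian inputs, they extend to any number of pairwise non-parallel neurons, including $K>d$.

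## 1 Introduction

A basic test for theories of neural network training is whether gradient descent recovers the weights of a teacher network from a finite sample. We observe $N$ independent examples
$$y_i=\sum_{j=1}^K\sigma(w_j^{*\top}x_i)+\epsilon_i,\qquad \sigma(t)=\max\{t,0\}.\tag{1.1}$$
The noise variables are i.i.d., centered, independent of the inputs, and have sub-Gaussian norm at most $\nu$. We estimate $W^*=[w_1^*,\dots,w_K^*]\in\mathbb R^{d\times K}$ by gradient descent on
$$\widehat{\mathcal L}_N(W)=\frac1{2N}\sum_{i=1}^N\Big(\sum_{j=1}^K\sigma(w_j^\top x_i)-y_i\Big)^2.\tag{1.2}$$

For Gaussian inputs, Zhang, Yu, Wang and Gu (2018) proved local linear convergence without resampling. Their theorem involves the singular values $\sigma_1\ge\dots\ge\sigma_K>0$ of $W^*$ through $\kappa=\sigma_1/\sigma_K$ and $\lambda=\prod_j(\sigma_j/\sigma_K)$. The quantity $\lambda$ can be exponential in $K$ even when $\kappa=2$. Their theorem also excludes linearly dependent neurons, and its error bound does not vanish when $\nu=0$.

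This paper finds the true cost of an ill-conditioned teacher. Our contributions are as follows.

- We prove a convergence theorem in which conditioning enters through one parameter $\gamma$. It improves the radius, sample size, rate and error of Zhang et al. (2018) simultaneously. It also covers a class of non-Gaussian inputs and, for Gaussian inputs, teachers with $K>d$.
- We show that gradient descent agrees, up to a lower-order term, with an oracle least-squares estimator that knows the teacher's activation pattern on every example.
- We prove lower bounds showing that the powers of $\gamma$ in the radius, the noiseless sample size, the rate and the final statistical error cannot be improved.

Section 2 reviews earlier work, and Section 3 gives the assumptions and the algorithm. Section 4 states the results, Section 5 proves the upper bounds from three lemmas, and Section 6 concludes. The appendices contain the remaining proofs.

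**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E_N$ for the sample average. The sub-Gaussian norm is $\|X\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\mathbb E|X|^p)^{1/p}$. For a random vector it is the supremum of this norm over projections on unit vectors. Positive constants $c,C$ may change from line to line, and depend only on the parameter $S$ of Section 3. For standard Gaussian inputs they are absolute. We assume $d\ge2$.

## 2 Related Work

Zhong et al. (2017) introduced the analysis of (1.2) by tensor initialization and local strong convexity, and the factor $\lambda$ comes from their Hessian bound. Soltanolkotabi (2017) treated a single ReLU. After Zhang et al. (2018), Jagatap and Hegde (2018) stated a local guarantee for alternating minimization with $O(dK^2\log K)$ noiseless samples. Zhang et al. (2021) obtained an error proportional to the noise level, and a faster rate using momentum. For dense networks their result uses radius $O(K^{-2})$ and $\widetilde O(K^6d)$ fresh samples per step. Kanj and Lee (2026) analyze a block gradient method for piecewise linear regression with sub-Gaussian inputs, with nearly optimal dependence on $d$ and $N$. To our knowledge, the sharp joint dependence on width and conditioning had not been determined.

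Other work drops the conditioning assumption or changes the algorithm. Zhou, Ge and Jin (2021) prove local convergence of over-parameterized students to angularly separated teachers, at a sublinear rate and with population gradients or fresh batches. Bakshi, Jayaram and Woodruff (2019) recover full-rank teachers in polynomial time by other methods. Diakonikolas et al. (2026) and Zheng (2026) learn arbitrary positive ReLU networks to prediction error $\varepsilon$ in time $\mathrm{poly}(d,K,1/\varepsilon)$. These last three results are global, but they do not analyze gradient descent on (1.2).

Several ideas in our proofs have earlier sources. For $K$ directions with angular separation $\Delta$, Song (2026) bounds the least eigenvalue of the ReLU derivative kernel below by $c\Delta/\sqrt{\log K}$. Becchetti, Russo and Skorupinski (2026) obtain the cube of this quantity for the ReLU kernel. Lemma A.3 applies the same high-degree diagonal dominance argument to the full Hessian. Lemma A.2 combines the small-ball method of Koltchinskii and Mendelson (2015), a leverage-score averaging argument as in Cohen et al. (2015), and a union bound over blocks as in Bousquet et al. (2020). The relative Jacobian bound (5.2) is a form of the condition used by Hanke, Neubauer and Scherzer (1995) for nonlinear Landweber iteration.

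## 3 Problem Setup and Algorithm

Let $w_{\min}=\min_j\|w_j^*\|>0$, $\bar w_j=w_j^*/\|w_j^*\|$ and $\bar W=[\bar w_1,\dots,\bar w_K]$. Let $\Delta=\min_{j\ne k}\sin\angle(\bar w_j,\bar w_k)$, with $\Delta=1$ if $K=1$. Fix $\delta\in(0,1/2)$ and put
$$D=d+\log(K/\delta).$$
We work in either of two settings. Each defines a parameter $\gamma$ and a base sample size $N_0$.

**Setting A (independent neurons).** The matrix $W^*$ has rank $K$. The inputs are distributed as $x=g+z$, where $g\sim N(0,I)$, and $z$ is independent of $g$ with $\|z\|_{\psi_2}\le S$. Set
$$\gamma=\sigma_{\min}(\bar W),\qquad N_0=KD/\gamma .$$

**Setting B (arbitrary width).** The inputs are $N(0,I)$, and $\Delta>0$. Set
$$\gamma=\frac{\Delta}{\sqrt{\log(eK)}},\qquad M=K(d+\gamma^{-2}),\qquad N_0=\frac M\gamma\log^2\frac M\delta .$$

In both settings $\gamma\le\Delta\le1$ and $N_0\ge KD/(2\gamma)$. The model of Zhang et al. (2018) is Setting A with $z=0$. Setting A also contains every mixture of Gaussians with bounded means and covariances between $I$ and a constant multiple of $I$.

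**Algorithm 1 (gradient descent).** Given $W^0$ and $\eta>0$, iterate $W^{t+1}=W^t-\eta\nabla\widehat{\mathcal L}_N(W^t)$, with the convention $\sigma'(t)=\mathbb 1\{t\ge0\}$. Every step uses the same sample.

## 4 Main Theory

**Theorem 4.1 (linear convergence).** In Setting A or B, suppose that
$$N\ge C\Big(N_0+\frac{\nu^2KD}{\gamma^5w_{\min}^2}\Big).$$
With probability at least $1-\delta$, the following holds simultaneously for all $W^0$ with $\|W^0-W^*\|_F\le c\gamma w_{\min}$, all $0<\eta\le c/K$, and all $T\ge0$:
$$\|W^T-W^*\|_F\le(1-c\eta\gamma^3)^T\|W^0-W^*\|_F+C\nu\sqrt{\frac{KD}{\gamma^3N}} .$$

**Remark 4.2.** In Setting A we have $\gamma\ge1/\kappa$ and $w_{\min}\ge\sigma_K$. Taking $z=0$ and $\delta=e^{-d}$ gives the following comparison, up to constants. Here $\Gamma=\|W^*\|_F^2+\nu^2$.

| | Zhang et al. (2018), Theorem 4.2 | Theorem 4.1 |
|---|---|---|
| Initial radius | $\sigma_K/(\lambda\kappa^3K^2)$ | $\sigma_K/\kappa$ |
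| Samples | $\lambda^4\kappa^{10}K^9d\,\Gamma\sigma_K^{-2}\log(\lambda\kappa Kd/\sigma_K)$ | $Kd(\kappa+\kappa^5\nu^2\sigma_K^{-2})$ |
| Steps to halve the optimization error | $\lambda\kappa^3K^2$ | $\kappa^3K$ |
| Squared statistical error | $\lambda^2\kappa^4K^5d\,\Gamma\log N/N$ | $\kappa^3\nu^2Kd/N$ |

For noiseless Gaussian data, the tensor method of Zhong et al. (2017) achieves relative error $\varepsilon\cdot\mathrm{poly}(\kappa,K)$ from $\varepsilon^{-2}d\cdot\mathrm{poly}(\kappa,K,\log d)$ samples, with probability $1-d^{-10}$. Following it by Algorithm 1 therefore gives convergence to $W^*$ from $d\cdot\mathrm{poly}(\kappa,K,\log d)$ samples, with no factor $\lambda$.

To refine the statistical error, define the oracle estimator
$$W^{\rm or}=\arg\min_W\sum_{i=1}^N\Big(\sum_{j=1}^K\mathbb 1\{w_j^{*\top}x_i\ge0\}\,w_j^\top x_i-y_i\Big)^2 .$$

**Theorem 4.3 (oracle accuracy).** Assume the conditions of Theorem 4.1 and $\nu>0$. With probability at least $1-\delta$, for all $W^0,\eta$ as in that theorem and all $T\ge C(\eta\gamma^3)^{-1}\log(2+Nw_{\min}/\nu)$,
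$$\|W^T-W^{\rm or}\|_F^2\le C\zeta\,\frac{\nu^2KD}{\gamma^3N},\qquad \zeta=\frac{KD}{\gamma N}+\sqrt{\frac{\nu^2KD}{\gamma^5w_{\min}^2N}} .\tag{4.1}$$
If also $N\ge KD\big(\gamma^{-3}+\nu^2\gamma^{-9}w_{\min}^{-2}\big)$, then on the same event
$$\|W^T-W^*\|_F^2\le\frac{C\nu^2}{N}\Big(\frac{KD}{\gamma}+\frac{K+\log(1/\delta)}{\gamma^3}\Big).\tag{4.2}$$

The two terms in (4.2) correspond to the $K(d-1)$ parameters that fix the directions of the neurons and the $K$ parameters that fix their lengths.

All our lower bounds use one teacher. Let $2\le K<d$ and $0<\gamma\le1/2$, and let $W^\circ$ have columns
$$w_j^\circ=\sqrt{1-\gamma^2}\,\mathbf e_{K+1}+\gamma\,\mathbf e_j ,$$
where the $\mathbf e_j$ are the standard basis vectors. The columns have unit norm and Gram matrix $\gamma^2I+(1-\gamma^2)\mathbf 1\mathbf 1^\top$, so $\sigma_{\min}(W^\circ)=\gamma$.

**Theorem 4.4 (lower bounds).** Let the inputs be $N(0,I)$. In (a)–(c), let $W^*=W^\circ$ and $\nu=0$.

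(a) There is an initial point at distance $\gamma$ from $W^*$ whose iterates all stay at distance at least $\gamma$ from every column permutation of $W^*$.

(b) If $N\le cKd/(\gamma\sqrt{\log K})$, then with probability at least $0.9$ all networks on some nontrivial line segment through $W^*$ fit the data exactly.

(c) If $N\ge C$, then with probability at least $0.9$ the loss coincides near $W^*$ with a quadratic whose Hessian has smallest eigenvalue at most $C\gamma^3$ and largest eigenvalue at least $cK$.

(d) Let the noise be $N(0,\nu^2)$, and suppose $R:=\nu^2K(d/\gamma+\gamma^{-3})/N\le\gamma^2$. For every $a\in(0,1/4]$ and every estimator $\widehat W$, there is a teacher with $\|W^*-W^\circ\|_F\le a\gamma$ for which $\|\widehat W-W^*\|_F^2\ge ca^2R$ with probability at least $c$.

**Remark 4.5.** Part (a) matches the radius in Setting A. Part (b) shows that the noiseless sample size is within $O(\sqrt{\log K})$ of what local identifiability requires. By (c), the iteration is nonexpansive near $W^*$ only if $\eta=O(1/K)$, and its contraction factor is then no better than $1-O(\gamma^3/K)$. The teachers in (d) have column norms of order one and conditioning parameter of order $\gamma$. For a small constant $a$, the point $W^\circ$ is an admissible initialization for all of them. Thus (4.2), with constant $\delta$, is the local minimax rate.

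## 5 Proof of the Main Theory

For $V=[v_1,\dots,v_K]$, write $v_j=\alpha_j\bar w_j+v_j^\perp$ with $v_j^\perp\perp\bar w_j$. Define
$$\|v_j\|_{(j)}^2=\|v_j^\perp\|^2+\gamma^2\alpha_j^2,\qquad \|V\|_\gamma^2=\sum_j\|v_j\|_{(j)}^2\ \ge\ \gamma^2\|V\|_F^2 .$$
Define the linear map $J_W:\mathbb R^{d\times K}\to\mathbb R^N$ by
$$(J_WV)_i=N^{-1/2}\sum_j\mathbb 1\{w_j^\top x_i\ge0\}\,v_j^\top x_i .$$
Finally, put
$$J=J_{W^*},\quad \xi=N^{-1/2}(\epsilon_1,\dots,\epsilon_N),\quad \tau=\nu\sqrt{KD/N},\quad \mathcal B_\theta=\{W:\|W-W^*\|_F\le\theta w_{\min}/2\}.$$

The next three lemmas show that the norm $\|\cdot\|_\gamma$ controls both the curvature at $W^*$ and the effect of changing activation patterns. Each holds with probability at least $1-C\delta$. This is enough, because replacing $\delta$ by $\delta/C$ changes our bounds only by constant factors.

**Lemma 5.1.** If $N\ge CN_0$, then $c_1\gamma\|V\|_\gamma^2\le\|JV\|^2\le C_1K\|V\|_F^2$ for all $V$.

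**Lemma 5.2.** Fix $\theta\in[KD/N,\gamma]$. Then $\|(J_W-J)V\|\le C\sqrt\theta\,\|V\|_\gamma$ for all $W\in\mathcal B_\theta$ and all $V$.

**Lemma 5.3.** Fix $\theta\in[KD/N,\gamma]$. Then $|\langle\xi,(J_W-J)V\rangle|\le C\tau\sqrt\theta\,\|V\|_\gamma$ for all $W\in\mathcal B_\theta$ and all $V$.

*Proof of Theorem 4.1.* By Lemma 5.1, $J^\top J\succeq\mu I$ with $\mu=c_1\gamma^3$. The label vector satisfies $y/\sqrt N=JW^*+\xi$. Hence $\widehat U:=W^{\rm or}-W^*=J^+\xi$, where $J^+$ is the pseudoinverse. Conditionally on the inputs, Fact D.2 applied to the rank-$Kd$ projection $JJ^+$ gives
$$\|J\widehat U\|\le C\tau,\qquad\|\widehat U\|_F\le C\tau\gamma^{-3/2}.\tag{5.1}$$
For a fixed $\theta\in[KD/N,\gamma]$, the three lemmas give, for all $W\in\mathcal B_\theta$ and all $V$,
$$\|(J_W-J)V\|\le\rho\|JV\|,\qquad|\langle\xi,(J_W-J)V\rangle|\le\rho\tau\|JV\|,\qquad\rho=C_2\sqrt{\theta/\gamma}.\tag{5.2}$$
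Choose $\theta_0=c_2\gamma\le\gamma$ so that $\rho\le1/12$ whenever $\theta\le\theta_0$, and assume $\theta\le\theta_0$.

*One step.* Let $W\in\mathcal B_\theta$, $U=W-W^*$, $E=W-W^{\rm or}$ and $G=\nabla\widehat{\mathcal L}_N(W)$. The vector of differences between student and teacher outputs, divided by $\sqrt N$, equals
$$\int_0^1J_{W^*+sU}U\,ds=JU+r,\qquad\|r\|\le\rho\|JU\| .$$
Thus $G=J_W^\top(JU+r-\xi)$. The normal equations for $W^{\rm or}$ give $\langle JU-\xi,JV\rangle=\langle JE,JV\rangle$, so
$$\langle G,V\rangle-\langle JE,JV\rangle=\langle JU,(J_W-J)V\rangle+\langle r,J_WV\rangle-\langle\xi,(J_W-J)V\rangle .$$
By (5.2), the right side is at most $(3\rho\|JU\|+\rho\tau)\|JV\|$ in absolute value. By (5.1), $\|JU\|\le\|JE\|+C\tau$. Therefore
$$|\langle G,V\rangle-\langle JE,JV\rangle|\le\big(\tfrac14\|JE\|+\beta\big)\|JV\|,\qquad\beta=C\rho\tau .$$
Taking first $V=E$, and then the supremum over $\|V\|_F=1$, we get
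$$\langle G,E\rangle\ge\tfrac12\|JE\|^2-\beta^2,\qquad\|G\|_F^2\le C_1K\big(4\|JE\|^2+2\beta^2\big).$$
For $\eta\le1/(8C_1K)$ it follows that
$$\|E-\eta G\|_F^2\le\|E\|_F^2-\tfrac\eta2\|JE\|^2+3\eta\beta^2\le(1-\eta\mu/2)\|E\|_F^2+3\eta\beta^2 .$$
Put $q=1-\eta\mu/4$. If $W^{t_0},\dots,W^{t-1}\in\mathcal B_\theta$, iterating and taking square roots yields
$$\|W^t-W^{\rm or}\|_F\le q^{t-t_0}\|W^{t_0}-W^{\rm or}\|_F+C\sqrt{\theta/\gamma}\;\tau\gamma^{-3/2}.\tag{5.3}$$

*Induction.* Take $\theta=\theta_0$ and $t_0=0$. As long as the earlier iterates lie in $\mathcal B_{\theta_0}$, (5.1) and (5.3) give
$$\|W^t-W^*\|_F\le q^t\|W^0-W^*\|_F+C_3\tau\gamma^{-3/2}\tag{5.4}$$
for a constant $C_3\ge1$. With suitable constants, the hypotheses of the theorem ensure that
$$KD/N\le\theta_0/2,\qquad\|W^0-W^*\|_F\le\theta_0w_{\min}/4,\qquad C_3\tau\gamma^{-3/2}\le\theta_0w_{\min}/8.\tag{5.5}$$
Then (5.4) implies $W^t\in\mathcal B_{\theta_0}$, so (5.4) holds for every $t$. None of the events used depends on $W^0$ or $\eta$. $\square$

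*Proof of Theorem 4.3.* Let
$$\theta_1=\frac{KD}N+\frac{4C_3\tau}{\gamma^{3/2}w_{\min}}.$$
Then $\theta_1/\gamma\le C\zeta$, and $\theta_1\le\theta_0$ by (5.5). Apply Lemmas 5.2 and 5.3 also at $\theta_1$, and let $t_0=\lfloor T/2\rfloor$. The assumption on $T$ gives
$$q^{t_0}w_{\min}\le\nu/N\le\sqrt{\theta_1/\gamma}\;\tau\le\tau .$$
By (5.4), all iterates from time $t_0$ on lie in $\mathcal B_{\theta_1}$. Also $\|W^{t_0}-W^{\rm or}\|_F\le Cw_{\min}$. Hence (5.3) with $\theta=\theta_1$ proves (4.1).

Lemma 5.1 implies $\|J^+\|_F^2=\operatorname{tr}(J^\top J)^{-1}\le CK(d/\gamma+\gamma^{-3})$ and $\|J^+\|^2\le C\gamma^{-3}$. By Fact D.2, $\|\widehat U\|_F^2$ is at most the right side of (4.2). The additional sample condition gives $\zeta\le2\gamma^2$, so (4.1) and the triangle inequality prove (4.2). $\square$

## 6 Conclusions and Future Work

Near the teacher, the empirical loss has curvature at least of order $\gamma$ for rotating neurons and $\gamma^3$ for rescaling them. Keeping these scales separate gives the optimal worst-case radius, rate and statistical error for full-rank teachers.

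Three questions remain. A factor $\sqrt{\log K}$ separates our upper and lower bounds on the noiseless sample size. We have not shown that the noise-dependent sample condition in Theorem 4.1, the extra condition for (4.2), or the value of $N_0$ in Setting B is optimal. Finally, the results are local and do not reduce the cost of the initialization method.

## A Proofs of the Technical Lemmas in Section 5

The auxiliary lemmas stated here are proved in Appendix B.

### A.1 Proof of Lemma 5.1

Let $h_V(x)=\sum_j\mathbb 1\{\bar w_j^\top x\ge0\}\,v_j^\top x$, so that $\|JV\|^2=\mathbb E_Nh_V^2$.

**Lemma A.1.** In Setting A, $\mathbb E\min\{h_V^2,1\}\ge c\gamma$ whenever $\|V\|_\gamma=1$.

**Lemma A.2.** Let $\phi,\phi_1,\dots,\phi_N\in\mathbb R^p$ be i.i.d., with $\mathbb E\min\{(u^\top\phi)^2,1\}\ge\beta>0$ for every unit vector $u$. If $s\ge1$ and $N\ge C(p+s)/\beta$, then $\sum_i\phi_i\phi_i^\top\succeq(\beta N/16)I$ with probability at least $1-2e^{-s}$.

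**Lemma A.3.** In Setting B, $\mathbb Eh_V^2\ge c\gamma\|V\|_\gamma^2$ for all $V$.

*Proof of Lemma 5.1.* Fact D.3 gives $\|JV\|\le\sum_j(\mathbb E_N(v_j^\top x)^2)^{1/2}\le C\sqrt K\|V\|_F$, which is the upper bound.

For the lower bound, let $\phi(x)\in\mathbb R^{Kd}$ have $j$-th block
$$\mathbb 1\{\bar w_j^\top x\ge0\}\big(I+(\gamma^{-1}-1)\bar w_j\bar w_j^\top\big)x .$$
If $u$ has blocks $v_j^\perp+\gamma\alpha_j\bar w_j$, then $u^\top\phi=h_V$ and $\|u\|=\|V\|_\gamma$. So it suffices to show $\mathbb E_N\phi\phi^\top\succeq c\gamma I$. In Setting A this follows from Lemmas A.1 and A.2 with $p=Kd$ and $s=D$.

In Setting B, Lemma A.3 gives $\mathbb E\phi\phi^\top\succeq c\gamma I$. The quantity $\|\phi\|^2$ is bounded by a positive semidefinite quadratic form in $x$ with mean at most $M$. By Jensen's inequality, $\mathbb Ee^{\|\phi\|^2/(4M)}\le\sqrt2$. Take $B=C'M\log M$ with $C'$ large. Since $M\ge\max\{3,1/\gamma\}$,
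$$\mathbb E\big[\|\phi\|^2\mathbb 1\{\|\phi\|^2>B\}\big]\le CMe^{-B/(8M)}\le c\gamma/2 .$$
Now apply Fact D.4 to the matrices $\phi_i\phi_i^\top\mathbb 1\{\|\phi_i\|^2\le B\}$. The failure probability is at most $Kd\,e^{-c\gamma N/B}\le\delta$. $\square$

### A.2 Proof of Lemma 5.2

For a unit vector $w$ and $t>0$, define
$$\psi_{w,t}(e)=\max\{2|e^\top x|-|w^\top x|/t,\ 0\}.$$
This is a function of $x$, and it is convex in the vector $e$. For a fixed neuron $j$ and $b\perp\bar w_j$, let $\chi_b=\mathbb 1\{(\bar w_j+b)^\top x\ge0\}$.

**Lemma A.4.** Let $Q=\max_{a\le3}|e_a^\top x|$ for fixed vectors $e_a$ of norm at most $2$. There is a constant $c_0>0$ such that, for unit vectors $w,w'$ and $t,t'>0$,
$$\mathbb E\big[e^{c_0Q^2}\mathbb 1\{|w^\top x|\le2tQ\}\big]\le Ct,$$
$$\mathbb E\big[e^{c_0Q^2}\mathbb 1\{|w^\top x|\le2tQ,\ |w'^\top x|\le2t'Q\}\big]\le\frac{Ctt'}{\sin\angle(w,w')} .$$

**Lemma A.5.** Let $b,b'\perp\bar w_j$ satisfy $\|b'\|\le\gamma$ and $\|b-b'\|\le t\le\gamma$. Let $w'=(\bar w_j+b')/\|\bar w_j+b'\|$. For each $v$ there are $e_1,e_2,e_3$ in the unit ball such that, for all $x$ and with $Q=\max_a|e_a^\top x|$,
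$$|v^\top x|\,|\chi_b-\chi_{b'}|\le3\|v\|_{(j)}\,Q\,\mathbb 1\{|w'^\top x|\le tQ\}\le3\|v\|_{(j)}\sum_{a=1}^3\psi_{w',t}(e_a).$$

**Lemma A.6.** Fix unit vectors $w,w'$, numbers $t,t'>0$, and $s\ge d$. Each of the following holds with probability at least $1-e^{-s}$:
$$\sup_{\|e\|,\|e'\|\le1}\mathbb E_N\,\psi_{w,t}(e)\psi_{w',t'}(e')\le C\Big(\min\Big\{t,\frac{tt'}{\sin\angle(w,w')}\Big\}+\frac sN\Big),\tag{A.1}$$
$$\sup_{\|e\|\le1}\mathbb E_N\,|\epsilon|\,\psi_{w,t}(e)\le C\nu\Big(t+\frac sN\Big).\tag{A.2}$$

*Proof of Lemma 5.2.* Let $W\in\mathcal B_\theta$. Since $\bar w_j^\top w_j\ge w_{\min}/2$, each $w_j$ is a positive multiple of $\bar w_j+b_j$, where
$$b_j\perp\bar w_j,\qquad\sum_j\|b_j\|^2\le\theta^2.\tag{A.3}$$
Let $t_j$ be the smallest element of $\mathcal T=\{\theta2^{-l}:0\le l<K\}$ that is at least $\|b_j\|$. Then $t_j\le\theta$, and
$$\sum_jt_j^2\le4\theta^2+K4^{1-K}\theta^2\le5\theta^2 .$$
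Apply (A.1) with $s=4D$ to all pairs of teacher directions and all $t,t'\in\mathcal T$. There are at most $K^4$ cases, so the total failure probability is at most $\delta$.

Put $m_j=\|v_j\|_{(j)}$. Bound each neuron's contribution to $(J_W-J)V$ by Lemma A.5 with $b'=0$ and $t=t_j$. Expanding the square and using Cauchy–Schwarz,
$$\begin{aligned}\|(J_W-J)V\|^2&\le C\Big(\sum_jt_jm_j^2+\frac1\Delta\Big(\sum_jt_jm_j\Big)^2+\frac DN\Big(\sum_jm_j\Big)^2\Big)\\&\le C\Big(\theta+\frac{5\theta^2}\Delta+\frac{KD}N\Big)\|V\|_\gamma^2 .\end{aligned}$$
The claim follows from $KD/N\le\theta\le\gamma\le\Delta$. $\square$

### A.3 Proof of Lemma 5.3

We may assume $\nu>0$. Fix $j$, and let $Z(b,v)=\mathbb E_N[\epsilon\,(v^\top x)\chi_b]$. We show that, with probability at least $1-\delta/K$,
$$|Z(b,v)-Z(0,v)|\le C\nu\sqrt{\theta D/N}\quad\text{whenever }b\perp\bar w_j,\ \|b\|\le\theta,\ \|v\|_{(j)}\le1.\tag{A.4}$$
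The lemma then follows by summing over $j$, using (A.3) and $\sum_j\|v_j\|_{(j)}\le\sqrt K\|V\|_\gamma$.

Let $t_l=\theta2^{-l}$ and $L=1+\lceil\log_2(N\theta/D)\rceil$. Put $\mathcal N_0=\{0\}$. For $1\le l\le L$, let $\mathcal N_l$ be a $t_l$-net of $\{b\perp\bar w_j:\|b\|\le\theta\}$ with at most $(3\cdot2^l)^d$ points. Give each $b\in\mathcal N_l$ a parent $b'\in\mathcal N_{l-1}$ within distance $t_{l-1}$.

For such a pair and a fixed $v$ with $\|v\|_{(j)}\le2$, the variable $X=\epsilon(v^\top x)(\chi_b-\chi_{b'})/\nu$ is centered. By Lemma A.5,
$$|X|\le3(\epsilon^2/\nu^2+Q^2)\,\mathbb 1\{|w'^\top x|\le t_{l-1}Q\}.$$
Lemma A.4 and the independence of $\epsilon$ give $\mathbb E[X^2e^{c|X|}]\le Ct_l$. Hence $\mathbb Ee^{uX}\le e^{Cu^2t_l}$ for $|u|\le c$. By Chernoff's bound,
$$|\mathbb E_NX|\le C\big(\sqrt{t_ls/N}+s/N\big)$$
with probability at least $1-2e^{-s}$.

Take $s=C'lD$ with $C'$ large. Take a union bound over $l$, over $b\in\mathcal N_l$, and over the $5^d$ vectors $v$ that Fact D.1 provides for the norm $\|\cdot\|_{(j)}$. The failure probability is at most $\delta/(2K)$. By linearity, the bounds extend to all $\|v\|_{(j)}\le1$. Summing along the chain of parents gives, for every $b'\in\mathcal N_L$,
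$$|Z(b',v)-Z(0,v)|\le C\nu\big(\sqrt{\theta D/N}+L^2D/N\big).$$

An arbitrary $b$ is within $t_L\le D/N$ of some $b'\in\mathcal N_L$. Apply (A.2), with $t=t_L$ and $s=C'LD$, to the direction of $\bar w_j+b'$ for each $b'\in\mathcal N_L$. This again fails with probability at most $\delta/(2K)$. Lemma A.5 then gives $|Z(b,v)-Z(b',v)|\le C\nu LD/N$. Finally, $L^2\le C\sqrt{N\theta/D}$ because $N\theta/D\ge1$. This proves (A.4). $\square$

## B Proofs of the Auxiliary Lemmas in Appendix A

### B.1 Proof of Lemma A.1

We split the Gaussian part of the input so that each activation depends on two random signs of its own.

Let $p_1,\dots,p_K$ be the columns of $P=\bar W(\bar W^\top\bar W)^{-1}$. Then $\bar w_k^\top p_j=\mathbb 1\{j=k\}$ and $\|P\|=1/\gamma$. We can realize the input as
$$x=z+g'+\frac\gamma2\sum_j(\omega_ja_j+\omega_j'a_j')\,p_j$$
with all variables independent. Here $\omega_j,\omega_j'$ are uniform signs, $a_j,a_j'$ are absolute values of standard normals, and $g'\sim N(0,I-\frac{\gamma^2}2PP^\top)$. The covariance of $g'$ lies between $I/2$ and $I$.

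Let $\mathcal F$ be generated by all these variables except the signs. Given $\mathcal F$, the $j$-th activation depends only on $(\omega_j,\omega_j')$, and $x$ is affine in the signs. So $h_V$ is a polynomial of degree at most three in the signs. Let $f_j$ be its Fourier coefficient at $\omega_j\omega_j'$. A neuron $k\ne j$ contributes a term that is affine in $(\omega_j,\omega_j')$, so it does not affect $f_j$. Averaging over the other signs gives
$$f_j=\frac14\sum_{\omega,\omega'=\pm1}\omega\omega'\,\mathbb 1\{\bar w_j^\top x_{\omega,\omega'}\ge0\}\,v_j^\top x_{\omega,\omega'},\qquad x_{\omega,\omega'}=z+g'+\frac\gamma2(\omega a_j+\omega'a_j')p_j .$$

Consider the event
$$|\bar w_j^\top z|\le C,\qquad|v_j^{\perp\top}z|\le C\|v_j^\perp\|,\qquad a_j,a_j'\in[2,3],\qquad\bar w_j^\top(z+g')\in[-3\gamma/2,-\gamma].$$
For large $C$, the first two conditions hold with probability at least $1/2$. The variance of $\bar w_j^\top g'$ lies in $[1/2,1]$, so the whole event has probability at least $c\gamma$. On this event $\bar w_j^\top x_{1,1}\ge\gamma/2$, while $\bar w_j^\top x_{\omega,\omega'}\le-\gamma/2$ for the other three sign pairs. Thus $f_j=v_j^\top x_{1,1}/4$.

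Condition on $z,a_j,a_j'$ and $\bar w_j^\top g'$, with values in this event. Then $v_j^{\perp\top}g'$ is Gaussian. Its mean is at most $C\|v_j^\perp\|$ in absolute value, and its variance is
$$\min_{t\in\mathbb R}\operatorname{Var}\big((v_j^\perp-t\bar w_j)^\top g'\big)\ge\|v_j^\perp\|^2/2 .$$
Also $\|\frac\gamma2(a_j+a_j')p_j\|\le3$. Hence $v_j^\top x_{1,1}$ is conditionally Gaussian, with second moment at least
$$\tfrac12\|v_j^\perp\|^2+\max\big\{\gamma|\alpha_j|/2-C\|v_j^\perp\|,\,0\big\}^2\ge cm_j^2,\qquad m_j=\|v_j\|_{(j)} .$$
By Fact D.5, $\mathbb P(f_j^2\ge c'm_j^2)\ge c\gamma$ for some constant $c'\le1$.

Let $Y=\mathbb E[h_V^2\mid\mathcal F]$. Parseval's identity gives $Y\ge\sum_jf_j^2$. Since $\sum_jm_j^2=1$,
$$\min\{Y,1\}\ge c'\sum_jm_j^2\,\mathbb 1\{f_j^2\ge c'm_j^2\},$$
and therefore $\mathbb E\min\{Y,1\}\ge c\gamma$. Fact D.5 also gives $\mathbb P(h_V^2\ge Y/2\mid\mathcal F)\ge c$. These two bounds prove the lemma. $\square$

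### B.2 Proof of Lemma A.2

Choose a multiple $m$ of $4$ with $8(p+s)\le m\le12(p+s)$. Let $n=m\lfloor N/(2m)\rfloor\in[N/4,N/2]$. By assumption, $\beta n/m$ exceeds a large constant. We use the first $n$ vectors to confine the problematic directions to an ellipsoid, and the next $n$ vectors to handle that ellipsoid.

*Step 1.* Split the first $n$ vectors into $m$ equal blocks, and let $\Sigma_b$ be the sum of $\phi_i\phi_i^\top$ over block $b$. For a set $\mathcal I$ of blocks, define
$$A_{\mathcal I}=\frac{\beta n}2I+\sum_{b\in\mathcal I}\Sigma_b,\qquad\Lambda_{\mathcal I}=\mathbb E_\phi\min\{\phi^\top A_{\mathcal I}^{-1}\phi,1\}.$$
Write $A$ and $\Lambda$ when $\mathcal I$ contains all blocks. We claim that $\Lambda\le20m/n$ with probability at least $1-e^{-m}$.

Fix the sample. Every set $\mathcal H$ of $m/2+1$ blocks satisfies $\sum_{b\in\mathcal H}\operatorname{tr}(A_{\mathcal H}^{-1}\Sigma_b)\le p\le m/8$. So at least half of these traces are at most $1/2$. Average over all pairs $(\mathcal I,b)$ with $|\mathcal I|=m/2$ and $b\notin\mathcal I$. This yields a set $\mathcal I$ of $m/2$ blocks and a disjoint set $\mathcal I'$ of $m/4$ blocks with $\operatorname{tr}(A_{\mathcal I\cup\{b\}}^{-1}\Sigma_b)\le1/2$ for every $b\in\mathcal I'$. For these $b$ we have $A_{\mathcal I}\succeq A_{\mathcal I\cup\{b\}}/2$, so $\operatorname{tr}(A_{\mathcal I}^{-1}\Sigma_b)\le1$. Thus for every sample there is such a pair with
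$$Y_{\mathcal I,\mathcal I'}:=\sum_{i\text{ in a block of }\mathcal I'}\min\{\phi_i^\top A_{\mathcal I}^{-1}\phi_i,1\}\le m/4 .$$

Now fix a pair $(\mathcal I,\mathcal I')$ instead, and condition on the blocks in $\mathcal I$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb Ee^{-Y_{\mathcal I,\mathcal I'}}\le e^{-n\Lambda_{\mathcal I}/8}$. Therefore
$$\mathbb P\big(Y_{\mathcal I,\mathcal I'}\le m/4,\ \Lambda_{\mathcal I}>20m/n\big)\le e^{-9m/4}.$$
There are at most $3^m$ pairs, and $\Lambda\le\Lambda_{\mathcal I}$ for every $\mathcal I$. The claim follows.

*Step 2.* Condition on the first $n$ vectors, and assume $\Lambda\le20m/n$. Let $\mathcal U$ be the set of unit vectors with $u^\top Au\le\beta n$. A unit vector outside $\mathcal U$ already satisfies $\sum_{i\le n}(u^\top\phi_i)^2>\beta n/2$.

For $u\in\mathcal U$, put $\phi'=\phi\,\mathbb 1\{\phi^\top A^{-1}\phi\le1\}$ and $F_u(\phi)=\min\{(u^\top\phi')^2,1\}$. Then $\mathbb EF_u\ge\beta-\Lambda\ge\beta/2$. The map $t\mapsto\min\{t^2,1\}$ is $2$-Lipschitz and vanishes at zero. Symmetrization, contraction and Cauchy–Schwarz give
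$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_{i=n+1}^{2n}\big(F_u(\phi_i)-\mathbb EF_u\big)\Big|\le C\sqrt{\beta n}\,\big(n\,\mathbb E\,\phi'^\top A^{-1}\phi'\big)^{1/2}\le C\sqrt{\beta nm}.$$
The same bound holds for $\widetilde F_u=\beta F_u/(2\mathbb EF_u)$, because the scaling factors are at most one. These functions take values in $[0,1]$, have mean $\beta/2$, and have variance at most $\beta/2$. By Fact D.6, with probability at least $1-e^{-s}$, every $u\in\mathcal U$ satisfies
$$\sum_{i=n+1}^{2n}(u^\top\phi_i)^2\ge\sum_{i=n+1}^{2n}\widetilde F_u(\phi_i)\ge\frac{\beta n}2-C\big(\sqrt{\beta nm}+m\big)\ge\frac{\beta n}4\ge\frac{\beta N}{16}.\qquad\square$$

### B.3 Proof of Lemma A.3

Expand $\sigma=\sum_n\hat\sigma_nH_n$ in orthonormal Hermite polynomials. For even $n\ge2$,
$$\hat\sigma_n^2=\frac{((n-3)!!)^2}{2\pi\,n!}\ge cn^{-5/2}.$$
Also $\sigma'=\sum_{n\ge1}\sqrt n\,\hat\sigma_nH_{n-1}$, and
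$$h_V=\sum_j\big(\alpha_j\sigma(\bar w_j^\top x)+\sigma'(\bar w_j^\top x)\,v_j^{\perp\top}x\big).$$
Use the standard isometry that sends $H_n(w^\top x)$ to $w^{\otimes n}$ for unit $w$. It sends the degree-$n$ component of $h_V$ to $\hat\sigma_n\sum_jT_j$, where
$$T_j=\alpha_j\bar w_j^{\otimes n}+\sum_{l=1}^n\bar w_j^{\otimes(l-1)}\otimes v_j^\perp\otimes\bar w_j^{\otimes(n-l)},\qquad\|T_j\|^2=\alpha_j^2+n\|v_j^\perp\|^2 .$$
For $j\ne k$, let $r=\bar w_j^\top\bar w_k$ and $s=\sqrt{1-r^2}\ge\Delta$. Then
$$\begin{aligned}\langle T_j,T_k\rangle={}&\alpha_j\alpha_kr^n+nr^{n-1}\big(\alpha_j\bar w_j^\top v_k^\perp+\alpha_k\bar w_k^\top v_j^\perp+v_j^{\perp\top}v_k^\perp\big)\\&+n(n-1)r^{n-2}(\bar w_k^\top v_j^\perp)(\bar w_j^\top v_k^\perp).\end{aligned}$$
We have $|\bar w_k^\top v_j^\perp|\le s\|v_j^\perp\|$, and likewise with $j,k$ exchanged. So for $n\ge4$,
$$|\langle T_j,T_k\rangle|\le(2+2\sqrt n\,s+ns^2)\,e^{-ns^2/4}\,\|T_j\|\|T_k\|\le Ce^{-n\Delta^2/8}\|T_j\|\|T_k\| .$$
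For $n\ge C'/\gamma^2$ with $C'$ large, the last coefficient is at most $1/(2K)$. Then $\|\sum_jT_j\|^2\ge\frac12\sum_j\|T_j\|^2$, and
$$\mathbb Eh_V^2\ge c\sum_{\text{even }n\ge C'/\gamma^2}n^{-5/2}\sum_j\big(\alpha_j^2+n\|v_j^\perp\|^2\big)\ge c\sum_j\big(\gamma^3\alpha_j^2+\gamma\|v_j^\perp\|^2\big).\qquad\square$$

### B.4 Proof of Lemma A.4

In Setting B, take $z=0$. Let $g_0$ be the projection of $g$ on the span of $w$ for the first bound, and on the span of $w,w'$ for the second. For the second bound we may assume that $w,w'$ are not parallel.

The variable $Q_0=\max_a|e_a^\top(x-g_0)|$ has sub-Gaussian norm at most $C$. Condition on $x-g_0$, which is independent of $g_0$. On the shell $m-1\le\|g_0\|<m$ we have $Q\le2m+Q_0$, and the density of $g_0$ is at most $e^{-(m-1)^2/2}$. On this shell, the first indicator confines $g_0$ to an interval of length $4t(2m+Q_0)$. The second confines it to a parallelogram of area $16tt'(2m+Q_0)^2/\sin\angle(w,w')$. Both bounds now follow from
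$$\mathbb E\sum_{m\ge1}(2m+Q_0)^2\,e^{c_0(2m+Q_0)^2-(m-1)^2/2}\le C,$$
which holds when $c_0$ is small enough. $\square$

### B.5 Proof of Lemma A.5

Write $v=\alpha\bar w_j+v^\perp$. Take $e_1=v^\perp/\|v^\perp\|$ (or $0$ if $v^\perp=0$), $e_2=b'/\gamma$ and $e_3=(b-b')/t$.

If $\chi_b\ne\chi_{b'}$, then $|(\bar w_j+b')^\top x|\le|(b-b')^\top x|\le tQ$. Since $\|\bar w_j+b'\|\ge1$, this gives $|w'^\top x|\le tQ$. It also gives $|\bar w_j^\top x|\le2\gamma Q$, so
$$|v^\top x|\le(\|v^\perp\|+2\gamma|\alpha|)\,Q\le3\|v\|_{(j)}Q .$$
This proves the first inequality. For the second, suppose $|w'^\top x|\le tQ$, and choose $a$ with $|e_a^\top x|=Q$. Then $\psi_{w',t}(e_a)\ge2Q-Q=Q$. $\square$

### B.6 Proof of Lemma A.6

The average in (A.1) is convex in each of $e,e'$ separately. By Fact D.1, it suffices to bound it for at most $25^d$ fixed pairs of vectors of norm $2$.

For such a pair, let $Y=\psi_{w,t}(e)\psi_{w',t'}(e')$ and $Q=\max\{|e^\top x|,|e'^\top x|\}$. Then $Y\le4Q^2$, and $Y=0$ unless $|w^\top x|\le2tQ$ and $|w'^\top x|\le2t'Q$. Let $\pi_0$ be the minimum in (A.1). Lemma A.4 gives $\mathbb Ee^{cY}\le1+C\pi_0$, so
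$$\mathbb P\Big(c\sum_iY_i>CN\pi_0+5s\Big)\le e^{-5s}.$$
Since $25^d\le e^{4s}$, a union bound proves (A.1).

For (A.2), repeat the argument with $Y=|\epsilon|\psi_{w,t}(e)/\nu$ and $Q=|e^\top x|$. Now $Y\le\epsilon^2/\nu^2+Q^2$, and $Y=0$ unless $|w^\top x|\le2tQ$. Lemma A.4 and the independence of $\epsilon$ give $\mathbb Ee^{cY}\le1+Ct$, and the rest is unchanged. $\square$

## C Proof of Theorem 4.4

We first record a consequence of Lemma A.4. Let $w,v$ be unit vectors, and let $u,u'$ be within distance $3\gamma$ of $w$. Define $Q$ from the vectors $v$, $(u-w)/(3\gamma)$ and $(u'-w)/(3\gamma)$. The activations of $u$ and $u'$ can differ only if $|w^\top x|\le3\gamma Q$. Hence
$$\mathbb E\Big[(v^\top x)^2\big(\mathbb 1\{u^\top x\ge0\}-\mathbb 1\{u'^\top x\ge0\}\big)^2\Big]\le\begin{cases}C\gamma&\text{for every unit }v,\\ C\gamma^3&\text{for }v=w.\end{cases}\tag{C.1}$$
Also, almost surely no input lies on a teacher hyperplane. So when $\nu=0$, we have $\widehat{\mathcal L}_N(W^*+U)=\frac12\|JU\|^2$ for all sufficiently small $U$.

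*(a)* Replace the first two columns of $W^\circ$ by their average. This moves the matrix by exactly $\gamma$. Equal columns receive equal gradients, so they remain equal. Any two teacher columns are $\sqrt2\gamma$ apart. A matrix with two equal columns is therefore at distance at least $\gamma$ from every column permutation of $W^\circ$.

*(b)* Call an input *mixed* if it activates some teacher neurons but not all. A mixed input satisfies $\sqrt{1-\gamma^2}\,|\mathbf e_{K+1}^\top x|\le\gamma\max_{j\le K}|\mathbf e_j^\top x|$. This event has probability at most
$$C\gamma\,\mathbb E\max_{j\le K}|\mathbf e_j^\top x|\le C\gamma\sqrt{\log K}.$$
By Markov's inequality, with probability at least $0.9$ fewer than $(K-1)d$ inputs are mixed. The other rows of $J$ are multiples of vectors $(x_i,\dots,x_i)$, so they span at most $d$ dimensions. Thus $J$ has a nonzero null vector $U$, and $W^*+sU$ has zero loss for all small $|s|$.

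*(c)* The Hessian is $J^\top J$. For $V=[w_1^\circ,-w_1^\circ,0,\dots,0]$, (C.1) gives $\mathbb E\|JV\|^2\le C\gamma^3$. Markov's inequality then bounds the smallest eigenvalue with probability at least $0.95$.

Next let every column of $V$ equal $\mathbf e_{K+1}$, so that $\|V\|_F^2=K$. We have $h_V\ge K/2$ whenever $\mathbf e_{K+1}^\top x\ge1$ and at least half of the first $K$ coordinates of $x$ are nonnegative. This event has probability at least $0.07$. For $N\ge C$, Chebyshev's inequality gives $\|JV\|^2\ge cK^2$ with probability at least $0.95$.

*(d)* For each $l\le K/2$, choose an orthonormal basis of $\mathbb R^d$ containing $w_{2l-1}^\circ$. For each basis vector $v$, form the matrix whose columns $2l-1$ and $2l$ are $v/\sqrt2$ and $-v/\sqrt2$, and whose other columns are zero. The resulting matrices $U_\iota$ are orthonormal. Put $\mu_\iota=\gamma^3$ if $v=w_{2l-1}^\circ$, and $\mu_\iota=\gamma$ otherwise.

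Let $r_\iota^2=c'a^2\nu^2/(N\mu_\iota)$ for a small constant $c'\le1$. Then
$$c'a^2R/6\le\sum_\iota r_\iota^2\le a^2\gamma^2 .$$
So the cube with vertices $W^\circ+\sum_\iota\pm r_\iota U_\iota$ lies in the allowed ball. On this cube, columns $2l-1$ and $2l$ stay within $3\gamma$ of $w_{2l-1}^\circ$.

Integrate the derivative of the network along an edge in direction $U_\iota$ and apply (C.1). The networks at the two endpoints then have squared $L^2$ distance at most $Cr_\iota^2\mu_\iota$. Their sample distributions have Kullback–Leibler divergence at most $CNr_\iota^2\mu_\iota/\nu^2\le1/2$.

Project the estimator onto the solid cube. This does not increase its error at any vertex, and it makes the squared error at most $4\sum_\iota r_\iota^2$. By Fact D.7, at some vertex the projected estimator has expected squared error at least $c\sum_\iota r_\iota^2$. Its squared error therefore exceeds half of this value with probability bounded below by a constant. $\square$

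## D Additional Standard Facts

**Fact D.1** (Vershynin, 2010). For $t\le1$, a Euclidean unit ball of dimension at most $d$ has a $t$-net of at most $(3/t)^d$ points. The unit sphere has a $1/2$-net of at most $5^d$ points. Doubling these points gives vectors of norm $2$ whose convex hull contains the unit ball.

**Fact D.2** (Hsu, Kakade and Zhang, 2012). Let $\epsilon$ have independent centered coordinates of sub-Gaussian norm at most $\nu$, and let $A$ be fixed. Then $\|A\epsilon\|^2\le C\nu^2(\|A\|_F^2+s\|A\|^2)$ with probability at least $1-e^{-s}$.

**Fact D.3** (Vershynin, 2010, Remark 5.40). For i.i.d. vectors in $\mathbb R^d$ of bounded sub-Gaussian norm and $N\ge d+s$, we have $\|\mathbb E_Nxx^\top\|\le C$ with probability at least $1-2e^{-s}$.

**Fact D.4** (Tropp, 2012). Let $X_i$ be independent $p\times p$ matrices with $0\preceq X_i\preceq BI$ and $\sum_i\mathbb EX_i\succeq mI$. Then $\sum_iX_i\succeq mI/2$ with probability at least $1-pe^{-m/(8B)}$.

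**Fact D.5** (Paley–Zygmund and Bonami; see O'Donnell, 2014, Chapter 9). If $\mathbb EX^4\le B(\mathbb EX^2)^2$, then $\mathbb P(X^2\ge\mathbb EX^2/2)\ge1/(4B)$. One may take $B=3$ for a Gaussian variable of any mean, and $B=9^k$ for a polynomial of degree at most $k$ in independent uniform signs.

**Fact D.6** (Talagrand's inequality; Bousquet, 2002). Let $Z=\sup_F|\sum_{i\le n}(F(X_i)-\mathbb EF)|$, where the $X_i$ are i.i.d. and $F$ ranges over a separable class of $[0,1]$-valued functions of variance at most $v$. Then $Z\le2\mathbb EZ+C(\sqrt{nvs}+s)$ with probability at least $1-e^{-s}$.

**Fact D.7** (Assouad's lemma; Tsybakov, 2009, Chapter 2). Consider the parameters $W^\circ+\sum_\iota\pm r_\iota U_\iota$ with orthonormal $U_\iota$. Suppose the distributions at adjacent vertices have Kullback–Leibler divergence at most $1/2$. Then every estimator has expected squared error at least $c\sum_\iota r_\iota^2$ at some vertex.
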